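# The Exact Order of Independence That Characterizes a Dirichlet Prior for Two-Variable Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of parameter independence needed to force a Dirichlet prior, among priors with a positive density for two discrete variables. Mutual independence in one complete network and pairwise independence in the other suffice. Neither order can be lowered. Indeed, for any number of variables, we construct priors that are almost singular to every Dirichlet distribution, although in every complete network every proper subfamily of the parameter vectors is independent and Dirichlet.

## 1 Introduction

Bayesian scores for discrete belief networks usually rest on an assumption about the prior. A network has one probability vector for each node and each instance of its parents. We call these vectors the *blocks* of the network. Global and local independence [SL90] together say that the blocks are mutually independent.

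Geiger and Heckerman [GH95, GH97] showed how strong this assumption is. Let $s$ and $t$ be variables with $k$ and $n$ values, and give their joint probability table a prior with a positive pdf. If the $k+1$ blocks of $s\to t$ are mutually independent, and so are the $n+1$ blocks of $t\to s$, then the prior is Dirichlet. In particular, one equivalent sample size must describe the user's confidence in all the parameters.

Later work treated the regularity of the underlying functional equation [Ja98]. Characterizations by neutrality and by the method of moments removed the need for a density [BW07, BW09, MW16]. To our knowledge, every earlier version of the theorem still requires, in both networks, that the root block be independent of all the other blocks jointly.

This article asks how far the order of independence can be lowered. A family is *$d$-wise independent* if any $d$ of its members are mutually independent. The answer is asymmetric. In one network the order can be lowered to two. It cannot be lowered in both networks, even by one.

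The negative half rests on an example that applies to all the complete networks on any number of variables at once. The positive half rests on a version of Lukacs's theorem with random weights, and needs no density. It resembles the fact, used in independent component analysis, that pairwise independence of linear mixtures of independent sources can imply mutual independence [Co94].

Section 2 states these results. Section 3 shows that 3-wise independence in both networks already forces a single equivalent sample size, whereas pairwise independence need not. Section 4 gives a sharp bound on what is gained when positivity and local independence in the reversed network are both dropped.

## 2 Background and Technical Summary

Throughout, $k,n\ge2$, and $\theta=\{\theta_{ij}\}$ is a random $k\times n$ table whose entries are positive and sum to 1. Put
$$a_i=\sum_j\theta_{ij},\qquad P_{ij}=\theta_{ij}/a_i,\qquad b_j=\sum_i\theta_{ij},\qquad Q_{ij}=\theta_{ij}/b_j .$$
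The blocks of $s\to t$ are $a$ and the rows $P_1,\dots,P_k$. The blocks of $t\to s$ are $b$ and the columns $Q_1,\dots,Q_n$. We write $\mathrm{Dir}(\alpha)$ for the law on the simplex with pdf proportional to $\prod x_i^{\alpha_i-1}$, where all $\alpha_i>0$. The word "constant" means almost surely constant.

We use two known facts.

**Lemma 1** *(i) If $\theta\sim\mathrm{Dir}(\alpha)$, then the blocks of each complete network are mutually independent and Dirichlet. Their parameters are the corresponding marginal sums of $\alpha$. This holds for any number of variables* [HGC95].

*(ii) If $X$ and $Y$ are independent, positive and nonconstant, and $X+Y$ is independent of $X/(X+Y)$, then $X$ and $Y$ are gamma variables with a common scale* [Lu55].

Our main result is the following. The theorem of [GH95] is the case $d=k+1$, $e=n+1$.

**Theorem 2** *Let $1\le d\le k+1$ and $1\le e\le n+1$. Consider the tables with a positive pdf for which $a,P_1,\dots,P_k$ are $d$-wise independent and $b,Q_1,\dots,Q_n$ are $e$-wise independent. All such tables are Dirichlet if and only if*
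$$(d=k+1\ \text{ and }\ e\ge2)\qquad\text{or}\qquad(e=n+1\ \text{ and }\ d\ge2).$$

Each direction holds in a stronger form. We begin with the example. Total variation distance is normalized to have maximum 1.

**Theorem 3** *Let $f$ be a Dirichlet pdf for the joint table of two or more variables, each with finitely many values and at least two. For every $\varepsilon>0$ there is a smooth positive pdf $f^*$ on the open simplex with the following properties.*

*(i) In every complete network, every proper subfamily of the blocks has the same joint law under $f^*$ as under $f$.*

*(ii) The total variation distance from $f^*$ to every Dirichlet distribution exceeds $1-\varepsilon$.*

Once mutual independence holds in one network, very little is needed in the other.

**Theorem 4** *Suppose $a,P_1,\dots,P_k$ are mutually independent. No density is assumed. Then $\theta$ is Dirichlet under either of the following conditions.*

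*(i) No $P_{ij}$ is constant, and $b,Q_1,\dots,Q_n$ are pairwise independent.*

*(ii) The support of $\theta$ is the whole simplex, and $b$ is independent of $Q_j$ for each $j=1,\dots,n-1$ separately.*

The number $n-1$ in (ii) is optimal. Take a Dirichlet $k\times(n-1)$ table, and split each entry of its last column in two by independent fractions with arbitrary positive pdfs. The blocks of $s\to t$ remain mutually independent, and $b$ is independent of each of $Q_1,\dots,Q_{n-2}$.

**Proof of Theorem 2:** Sufficiency is Theorem 4, applied to $\theta$ or to its transpose. If $d=1$ or $e=1$, one network is unconstrained, and the blocks of the other can be given arbitrary independent positive pdfs. If $d\le k$ and $e\le n$, apply Theorem 3 and Lemma 1(i). □

The main step toward Theorem 4 concerns a single column of the table.

**Theorem 5** *Let $a$ be a random probability vector with $k\ge2$ positive entries. Let $Z_1,\dots,Z_k$ be nonconstant variables in $(0,1]$, and suppose $a,Z_1,\dots,Z_k$ are mutually independent. Put*
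$$S=\sum_i a_iZ_i,\qquad Q=(a_1Z_1,\dots,a_kZ_k)/S .$$
*Then $S$ and $Q$ are independent if and only if there are constants $0<c\le1$ and $0<\alpha_i<A_i$ such that*
$$a\sim\mathrm{Dir}(A_1,\dots,A_k),\qquad Z_i/c\sim\mathrm{Beta}(\alpha_i,A_i-\alpha_i).$$

The closest result we know is the characterization of the beta law in [SW03]. It corresponds to the boundary case, excluded here, in which $k=2$ and one $Z_i$ is constant.

Pairwise independence does not factor the joint pdf, so the functional equation of [GH95] is not available. Instead we weight the distribution by high powers of $S$. This shows that the law of $Q$ has a convex density with respect to the law of $a$. We identify that density as a monomial, and the resulting recursion for the moments of $a$ has only Dirichlet solutions. The proofs are in the appendix.

## 3 Implications For Learning

Under hypothesis equivalence, all complete networks describe the same prior on the joint table. Suppose a user assesses this prior in one network, assuming global and local independence there. Theorem 4 shows that accepting pairwise independence after arc reversals already commits the user to a Dirichlet prior. For many variables, two further networks suffice.

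**Corollary 6** *Let the joint table of $u_1,\dots,u_v$ have a positive pdf. Suppose the blocks are mutually independent in the complete network with this ordering. Suppose they are pairwise independent in the complete network obtained by swapping positions $(1,2),(3,4),\dots$, and in the one obtained by swapping $(2,3),(4,5),\dots$. Then the prior is Dirichlet.*

**Proof:** Fix $h<v$ and an instance $x$ of $u_1,\dots,u_{h-1}$. Theorem 4(i) applies to the conditional table of $(u_h,u_{h+1})$ given $x$. Hence every block of the first network is Dirichlet, and the parameters satisfy $\alpha(x,u_h)=\sum_{u_{h+1}}\alpha(x,u_h,u_{h+1})$. By Lemma 1(i), these are the block laws of one joint Dirichlet distribution. Mutual independence identifies the joint law. □

By Theorem 3, the one assumption of mutual independence cannot be replaced by judgments about proper subfamilies of blocks, however many networks are examined.

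We turn to the equivalent sample size. For a nonconstant variable $Y$ in $(0,1)$, define
$$\mathrm{ess}(Y)=\frac{EY\,(1-EY)}{\operatorname{Var}Y}-1 .$$
For a $\mathrm{Beta}(\alpha,\beta)$ variable this equals $\alpha+\beta$. We say that a prior has a *single equivalent sample size* if, for some $N>0$ and all $i,j$,
$$\mathrm{ess}(a_i)=\mathrm{ess}(b_j)=N,\qquad \mathrm{ess}(P_{ij})=N\,Ea_i,\qquad \mathrm{ess}(Q_{ij})=N\,Eb_j .$$
This restriction sets in at an order that does not grow with the table.

**Theorem 7** *(i) If $\theta$ is nonconstant and the blocks of both networks are 3-wise independent, then the prior has a single equivalent sample size.*

*(ii) For every $k=n\ge3$, there is a finite mixture of Dirichlet distributions under which the blocks of both networks are pairwise independent, every $P_i$ and $Q_j$ is uniform on the simplex, and there is no single equivalent sample size.*

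The prior in (ii) is a randomized form of the equivalent database of [GH95]. It is the flat prior updated by three imaginary cases, drawn from a suitable distribution.

## 4 Discussion

Positivity of the pdf can be removed from the original characterization [MW16]. In contrast, the support assumption cannot be removed from Theorem 4(ii). We can say exactly how much extra confidence in a conditional probability its removal permits.

**Theorem 8** *Let $\theta$ have a pdf, not necessarily positive. Suppose $a,P_1,\dots,P_k$ are mutually independent, and $b$ is independent of $Q_j$ for each $j=1,\dots,n$. Then $a\sim\mathrm{Dir}(A_1,\dots,A_k)$ for some $A_i$, and with $m=EP_{ij}$,*
$$1\ \le\ \frac{\mathrm{ess}(P_{ij})+1}{A_i+1}\ \le\ \max\Big\{1,\frac{1-m}{m}\Big\}.$$
*For $n\ge3$, the uniform distribution on the convex set*
$$\Big\{\theta:\ \sum_j\theta_{ij}^2<\frac{a_i^2}{n-1}\ \text{ for all } i\Big\}$$
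*satisfies these hypotheses. It has $m=1/n$ and attains the upper bound $n-1$ in every cell.*

For a Dirichlet prior the ratio is 1. The extremal prior is obtained from the flat prior by confining each $P_i$ to the ball inscribed in its simplex.

Two questions remain open. The example in Theorem 7(ii) is a small perturbation of the flat prior, and we do not know how far apart the sample sizes can be under pairwise independence in both networks. We also do not know whether a single sample size is forced when $3\le d\le k$ and $e=2$.

## Appendix: Proofs

### The Counterexample

We prove Theorem 3. For linear statistics, it is classical that finitely many projections need not determine a density; see [GKRS91]. Our statistics are nonlinear, so we use the Ore property of differential operators, with its standard proof by counting dimensions. The argument is dual to the classical observation that superpositions of functions of fewer variables satisfy a differential equation; see [VH67].

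Identify the open simplex with an open set $\Omega\subset\mathbb R^D$. The $D$ free parameters of a complete network are smooth coordinates on $\Omega$, and the change of variables is rational in both directions.

Choose a network and one of its free parameters. Express differentiation with respect to that parameter as a vector field in $\theta$, and clear denominators. This gives a nonzero polynomial vector field $V$ that annihilates every smooth function $\varphi$ of the other $D-1$ parameters. Put $T_Vg=\operatorname{div}(gV)$. Integration by parts gives
$$\int\varphi\;T_Vg\,d\theta=0\qquad\text{for all } g\in C_c^\infty(\Omega). \tag{1}$$
There are finitely many choices of network and parameter, and we fix one $V$ for each.

Let $\mathcal W_h$ be the real span of the operators $\theta^\beta\partial^\gamma$ with $|\beta|+|\gamma|\le h$. Its dimension is $\binom{h+2D}{2D}$. Choose $h_0$ so that all the $T_V$ lie in $\mathcal W_{h_0}$. A product of nonzero operators is nonzero, because principal symbols multiply. Hence each subspace $T_V\mathcal W_h$ has codimension $O(h^{2D-1})$ in $\mathcal W_{h+h_0}$. For large $h$, these subspaces therefore share a nonzero element $T$.

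Since $T$ has the form $T_VR_V$ for every $V$, Eq. 1 shows that adding $Tg$ to $f$ changes neither the total mass nor any of the marginals in (i). It remains to choose $g$ so that $f^*=f+Tg$ is positive and satisfies (ii).

Let $r$ be the order of $T$. Let $\sigma(\theta,\xi)$ be obtained from its terms of order $r$ by replacing $\partial$ with $\xi$. Fix a unit vector $\xi$ for which the polynomial $\sigma=\sigma(\cdot,\xi)$ is nonzero. Fix $0<\delta<\min(\varepsilon,1)/4$, and choose:

- a smooth $\chi$ with $0\le\chi\le1$, compact support $E\subset\Omega\setminus\{\sigma=0\}$, and $\int\chi f\ge1-\delta$;
- a smooth function $\psi$ of period 1 and mean zero, with $\psi\ge\delta-1$ everywhere and equality outside $[0,\delta]+\mathbb Z$;
- a smooth periodic $\Psi$ whose $r$-th derivative is $\psi$.

For large $\omega$, put $g=\omega^{-r}(\chi f/\sigma)\,\Psi(\omega\,\xi\cdot\theta)$. Then
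$$f^*=f\,\big[1+\chi\,\psi(\omega\,\xi\cdot\theta)\big]+O(1/\omega), \tag{2}$$
where the error is uniform and supported in $E$. The bracket is at least $\delta$, and $f$ is bounded away from zero on $E$. So $f^*$ is a positive pdf for large $\omega$. Also, $f^*\le K$ on $E$, with $K$ independent of $\omega$.

Let $H=\{\theta\in E:\omega\,\xi\cdot\theta\in[0,\delta]+\mathbb Z\}$, a union of thin slabs. By Eq. 2, the mass of $f^*$ outside $H$ is at most $1-(1-\delta)^2+O(1/\omega)\le2\delta+O(1/\omega)$.

Now let $f'$ be any Dirichlet pdf, and put $\phi=\min(K,f')$, extended by zero outside $\Omega$. Along a line parallel to $\xi$, the derivative of $\ln f'$ is a rational function whose numerator has degree at most $D$. Thus $f'$ has at most $D+1$ monotone pieces there, and $\phi$ has variation at most $(D+3)K$.

On each period interval $I$ of this line, of length $1/\omega$,
$$\int_{H\cap I}\phi\ \le\ \frac\delta\omega\sup_I\phi\ \le\ \delta\int_I\phi+\frac\delta\omega\big(\sup_I\phi-\inf_I\phi\big).$$
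Sum over the intervals and integrate over the lines that meet $\Omega$. This gives $\int_H\phi\le\delta+O(1/\omega)$, uniformly in $f'$. Consequently,
$$\int\min(f^*,f')\le3\delta+O(1/\omega)<\varepsilon$$
for large $\omega$, which is (ii). □

### The Solution for One Column

We prove Theorem 5. We use three facts about finite convex functions on a relatively open convex set [Ro70, Theorems 10.8, 10.9, 25.5]. A sequence with finite limits on a dense subset converges locally uniformly. A pointwise bounded sequence has a locally uniformly convergent subsequence. Each such function is differentiable almost everywhere.

Assume that $S$ and $Q$ are independent. Let $\Delta$ be the open simplex, with vertices $e_1,\dots,e_k$. Let $\mu$ and $\nu$ be the laws of $a$ and $Q$, and let $\mathcal A$ and $\mathcal Q$ be their supports in $\Delta$. For $u\in[0,\infty)^k$, write $x^u=\prod x_i^{u_i}$ and $|u|=\sum u_i$. Define
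$$M(u)=Ea^u,\qquad q(u)=EQ^u,\qquad p_i(z)=EZ_i^z,\qquad B(z)=ES^z .$$
Since $a_iZ_i=SQ_i$,
$$M(u)\prod_ip_i(u_i)=B(|u|)\,q(u). \tag{3}$$
Let $\mu_u$ be the probability measure with density $x^u/M(u)$ with respect to $\mu$.

**Step 1: The support.** Let $c_i$ and $c$ be the essential suprema of $Z_i$ and $S$. By independence, $c$ is the maximum of $\sum x_ic_i$ over the closure $\bar{\mathcal A}$.

Let $y\in\mathcal Q$. Then $cy$ is in the support of $SQ$. By compactness, $cy_i=x_iz_i$ for some $x\in\bar{\mathcal A}$ and some $z_i\in[0,c_i]$. All the $x_i$ are positive, so $x\in\mathcal A$. Since $c=\sum x_iz_i\le\sum x_ic_i\le c$, we have $z_i=c_i$ for all $i$.

Hence $\sum y_i/c_i=1/c$ on $\mathcal Q$. Equivalently,
$$\sum_ia_iZ_i\,(1/c_i-1/c)=0\quad\text{almost surely}.$$
The conditional variance of this sum given $a$ must vanish, so every $c_i$ equals $c$. Dividing the $Z_i$ by $c$, we assume $c=1$ from now on. Then $y=x$ above, so $\mathcal Q\subset\mathcal A$.

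It follows that $\mathcal A$ is closed under multiplying the coordinates by positive points $z_i\in\operatorname{supp}Z_i$ and normalizing. Iterate this operation with $z_i=1$ and $z_l<1$ for $l\ne i$. We conclude that every vertex $e_i$ lies in $\bar{\mathcal A}$.

**Step 2: A density for $\nu$ with respect to $\mu$.** For $T\ge1$, define
$$W_T(x)=E\Big(\sum_ix_iZ_i\Big)^T\Big/B(T).$$
This function is nonnegative and convex, and $\int W_T\,d\mu=1$.

Weight the underlying probability by $S^T/B(T)$. Then $a$ has law $W_T\mu$, while $Q$ still has law $\nu$. Moreover, $S\to1$ in probability as $T\to\infty$. Since $a_i\ge SQ_i$, we have $\|a-Q\|_1\le2(1-S)$. Therefore $W_T\mu\to\nu$ weakly.

Given a compact subset of $\Delta$, choose neighborhoods $U_i$ of the vertices so small that the set lies in the convex hull of any points $v_i\in U_i$, $1\le i\le k$. By Step 1, $\mu(U_i)>0$. For each $T$, the set $U_i$ contains a point at which $W_T\le1/\mu(U_i)$. By convexity, the $W_T$ are uniformly bounded on the compact set.

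A subsequence therefore converges locally uniformly on $\Delta$ to a continuous function $w$. Testing against compactly supported continuous functions gives $\nu=w\mu$.

**Step 3: The density is a monomial.** By Eq. 3,
$$R(u):=\frac{\prod_ip_i(u_i)}{B(|u|)}=\frac{q(u)}{M(u)}=\int w\,d\mu_u. \tag{4}$$

For positive $u$, the function $x^u$ attains its maximum on $\mathcal A$. Each maximizer $x$ gives a subgradient $\ln x$ of the convex function $u\mapsto\max_{x\in\mathcal A}u\cdot\ln x$. So the maximizer is unique for almost every $u$. Uniqueness is unaffected by scaling $u$, so the set $\Delta_0$ of $u\in\Delta$ with a unique maximizer $m(u)$ is dense. It contains $\mathcal A$, where $m(u)=u$.

Let $u\in\Delta_0$. On the part of $\mathcal A$ outside any neighborhood of $m(u)$, the density $x^{Tu}/M(Tu)$ tends to zero uniformly as $T\to\infty$. Since $w$ is continuous and $\mu$-integrable, Eq. 4 gives $R(Tu)\to w(m(u))$.

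By Hölder's inequality, $u\mapsto R(Tu)$ is log-convex on $\Delta$, and hence convex. It therefore converges locally uniformly on $\Delta$ to a continuous function $\Lambda$, with
$$\Lambda=w\ \text{ on }\mathcal A,\qquad \Lambda(u)=\Lambda(m(u))\ \text{ on }\Delta_0. \tag{5}$$
The inequality $\Lambda(\tau x+(1-\tau)y)\le\Lambda(x)^\tau\Lambda(y)^{1-\tau}$ holds in the limit, so one zero would make $\Lambda$ vanish identically. As $\int w\,d\mu=1$, the function $\Lambda$ is positive.

Extend $\Lambda$ to $(0,\infty)^k$ as a homogeneous function of degree zero. Then $\ln\Lambda$ is the locally uniform limit of the smooth functions $\sum_i\ln p_i(Tu_i)-\ln B(T|u|)$.

Fix $i\ne l$ and put $g=(\partial_i-\partial_l)\ln\Lambda$, with derivatives in the sense of distributions. The operator $\partial_i-\partial_l$ annihilates functions of $|u|$. Passing to the limit gives $\partial_i\partial_lg=0$, and $\partial_hg=0$ for $h\ne i,l$. Thus $g=g_1(u_i)-g_2(u_l)$.

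Since $g$ is homogeneous of degree $-1$, Euler's identity gives $(u_ig_1)'=(u_lg_2)'$. Both sides must equal the same constant. On integrating, this constant cancels in $g$, and we obtain
$$(\partial_i-\partial_l)\ln\Lambda=-\rho_{il}/u_i+\rho_{li}/u_l$$
for some constants $\rho_{il}$. If $k\ge3$, adding these equations around a triangle of indices shows that $\rho_{il}$ does not depend on $l$. Write it as $\rho_i$.

It follows that $\Lambda(x)=Cx^{-\rho}$ on $\Delta$. Log-convexity gives $\rho_i/x_i^2+\rho_l/x_l^2\ge0$ throughout $\Delta$, so every $\rho_i\ge0$.

**Step 4: The weights are Dirichlet.** We now know that $q(u+\rho)=CM(u)$. Substituting in Eq. 3 yields
$$M(u+\rho)\prod_ip_i(u_i+\rho_i)=C\,B(|u|+|\rho|)\,M(u). \tag{6}$$
Put
$$r_i(u)=\frac{M(u+e_i)}{M(u)}=\int x_i\,d\mu_u,\qquad \zeta_i(z)=\frac{p_i(z+1)}{p_i(z)} .$$
Note that $\zeta_i(z)<1$, and that $\zeta_i(z)\to1$ as $z\to\infty$. Divide Eq. 6 at $u+e_i$ by Eq. 6 at $u+e_l$, and iterate. For every positive integer $T$,
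$$\frac{r_i(u)}{r_l(u)}=\frac{r_i(u+T\rho)}{r_l(u+T\rho)}\prod_{h=1}^T\frac{\zeta_i(u_i+h\rho_i)}{\zeta_l(u_l+h\rho_l)}. \tag{7}$$

We claim that every $\rho_i$ is positive. If $\rho=0$, then Eq. 7 gives $\zeta_i(0)=\zeta_i(1)$, which makes $Z_i$ constant. Suppose instead that $\rho_i=0<\rho_l$. At $u=0$ the product in Eq. 7 tends to zero, so $r_l(T\rho)\to0$. Since $x^\rho\le x_l^{\rho_l}$, this implies $\int x^\rho d\mu_{T\rho}\to0$. But that integral equals $M((T+1)\rho)/M(T\rho)$, which is at least $M(\rho)>0$ by log-convexity. The claim follows.

Thus $\Lambda$ tends to infinity at the boundary of $\Delta$ and has the unique minimizer $y=\rho/|\rho|$. Let $u\to y$ within $\Delta_0$. By Eq. 5, $m(u)\to y$, so $y\in\mathcal A$. Hence $\mu_{T\rho}$ concentrates at $y$, and $r_i(u+T\rho)\to y_i$ for each fixed $u$.

Set $F_{i,T}(z)=y_i\prod_{h=1}^T\zeta_i(z+h\rho_i)$. Eq. 7 now says that $F_{i,T}(u_i)/F_{l,T}(u_l)\to r_i(u)/r_l(u)$ for all $u$ and all $i\ne l$. In particular, $F_{i,T}(z)/F_{1,T}(0)$ has a finite positive limit $f_i(z)$ for every $i$. For $i=1$, this is seen by comparing numerator and denominator with $F_{2,T}(0)$. Since $\sum_i r_i=1$,
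$$r_i(u)=f_i(u_i)\Big/\sum_lf_l(u_l).$$

The rest of this step is an argument of Johnson's type [Za82]. For $i\ne l$, the identity $r_i(u)r_l(u+e_i)=r_l(u)r_i(u+e_l)$ gives
$$f_i(u_i+1)-f_i(u_i)=f_l(u_l+1)-f_l(u_l).$$
So all these differences equal one constant $\delta$, and $\delta\ge0$ by positivity. If $\delta=0$, then $r_i(e_i)=r_i(0)$ for all $i$, so $a$ is constant, contrary to Step 1.

With $A_i=f_i(0)/\delta$, we obtain $r_i(u)=(A_i+u_i)/(|A|+|u|)$ for integer $u$. These ratios determine all the moments of $a$, and they are those of $\mathrm{Dir}(A)$.

**Step 5: The beta factors.** Let $G$ be a gamma variable of shape $|A|$ and scale 1, independent of everything else. The $Ga_i$ are independent gamma variables of shapes $A_i$. Hence the variables $X_i=Ga_iZ_i$ are independent, and their sum $GS$ is independent of their proportions $Q$.

Apply Lemma 1(ii) to $X_i$ and the sum of the others. Each $X_i$ is gamma, with some shape $\alpha_i$ and with the scale $c'$ of the total. In rising factorials,
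$$EZ_i^h=(c')^h(\alpha_i)_h/(A_i)_h .$$
Taking $h$-th roots shows that $c'$ is the essential supremum of $Z_i$. Then $EZ_i<c'$ gives $\alpha_i<A_i$, and these are the moments of the stated scaled beta law.

Conversely, under the stated laws the $X_i$ are independent gamma variables with a common scale. So $GS$ is independent of $Q$. Cancelling $EG^h$ in $E[(GS)^hQ^u]=E(GS)^h\,EQ^u$ shows that $S$ is independent of $Q$. □

### The Joint Distribution

We prove Theorem 4. Related calculations for independent random vectors appear in the multivariate Lukacs theorem of [BW04].

Under either hypothesis, no $P_{ij}$ is constant. Let $j$ be a column for which $b$ and $Q_j$ are independent. Theorem 5, with $Z_i=P_{ij}$, gives
$$a\sim\mathrm{Dir}(A),\qquad P_{ij}/c_j\sim\mathrm{Beta}(\alpha_{ij},A_i-\alpha_{ij}). \tag{8}$$
Put $\alpha_j=\sum_i\alpha_{ij}$. With $G$ as in Step 5, let $X=G\theta$ and $Y=Gb$. The rows $X_i$ of $X$ are independent, and their sum is $Y$. Each $X_{ij}$ is gamma with shape $\alpha_{ij}$ and scale $c_j$. Moreover, $Q_j\sim\mathrm{Dir}(\alpha_{1j},\dots,\alpha_{kj})$ is independent of $Y$.

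For $y\in(0,\infty)^n$, define
$$L_i(y)=Ee^{-(y-\mathbf 1)\cdot X_i}=E(y\cdot P_i)^{-A_i},\qquad L(y)=\prod_iL_i(y)=E(y\cdot b)^{-|A|}.$$
Write $\ell_i=\ln L_i$ and $\ell=\ln L$.

Weight the probability by $e^{-(y-\mathbf 1)\cdot Y}/L(y)$. The rows stay independent. The vector $Q_j$ keeps its law and stays independent of $Y$. Use $X_{ij}=Q_{ij}Y_j$ to compute the weighted means of $X_{ij}$ and of $X_{1j}X_{2j}$. Since $EQ_{1j}Q_{2j}=\alpha_{1j}\alpha_{2j}/(\alpha_j(\alpha_j+1))$, we get
$$\partial_j\ell_i=\frac{\alpha_{ij}}{\alpha_j}\,\partial_j\ell,\qquad \partial_j^2\ell=\frac{(\partial_j\ell)^2}{\alpha_j}. \tag{9}$$
The second equation says that $L^{-1/\alpha_j}$ is affine in $y_j$. When the other coordinates equal 1, this affine function is $1-c_j+c_jy_j$.

Suppose $c_j=1$. Then $L\to\infty$ as $y_j\to0$ along that line. Changing the other coordinates to any fixed positive values changes $E(y\cdot b)^{-|A|}$ by a factor bounded above and below, uniformly in $y_j$. So the affine function always vanishes at $y_j=0$, and Eq. 9 gives $\partial_j\ell_i=-\alpha_{ij}/y_j$.

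If this holds for all $j<n$, then the homogeneity of $L_i$ gives $L_i(y)=\prod_{j=1}^ny_j^{-\alpha_{ij}}$, where the last exponent is $\alpha_{in}=EX_{in}>0$. The entries of $X$ are then independent gamma variables of scale 1, so $\theta$ is Dirichlet. It therefore suffices to prove that $c_j=1$ for $j<n$. Under (ii) this is immediate, because $c_j$ is the essential supremum of $P_{ij}$.

Under (i), Eq. 9 holds for every column. Fix $j\ne l$ and put $J=\partial_j\partial_l\ell$. Differentiating Eq. 9 gives
$$\partial_jJ=\frac{2\,\partial_j\ell}{\alpha_j}J,\qquad \partial_lJ=\frac{2\,\partial_l\ell}{\alpha_l}J,\qquad \partial_j\partial_l\ell_i=\frac{\alpha_{ij}}{\alpha_j}J=\frac{\alpha_{il}}{\alpha_l}J. \tag{10}$$
Consider the quadrant on which $y_j$ and $y_l$ vary and the other coordinates equal 1. Suppose $J(\mathbf 1)=\operatorname{Cov}(Y_j,Y_l)$ is nonzero. The first two equations are linear in $J$, so $J$ keeps its strict sign throughout the quadrant.

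Integrating the third equation over a rectangle shows that $\operatorname{Cov}(e^{-\sigma X_{ij}},e^{-\tau X_{il}})$ has that same sign for all $\sigma,\tau>0$ and all $i$. The formula $\ln x=\int_0^\infty(e^{-\sigma}-e^{-\sigma x})\,d\sigma/\sigma$ then gives the same sign to
$$\operatorname{Cov}(\ln X_{ij},\ln X_{il})=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}(e^{-\sigma X_{ij}},e^{-\tau X_{il}})\,\frac{d\sigma\,d\tau}{\sigma\tau}.$$
Fubini's theorem applies because the integrand for $\ln x$ has constant sign and logarithms of gamma variables are square integrable.

On the other hand, independence of $Q_j$ and $Q_l$ implies
$$0=\operatorname{Cov}\Big(\ln\frac{X_{1j}}{X_{2j}},\ln\frac{X_{1l}}{X_{2l}}\Big)=\sum_{i=1}^2\operatorname{Cov}(\ln X_{ij},\ln X_{il}).$$
This is a contradiction, so the $Y_j$ are uncorrelated.

Finally, $\sum_lY_l=G$, and $\operatorname{Cov}(Y_j,G)=Eb_j\operatorname{Var}G=EY_j$. Hence
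$$\sum_{l\ne j}\operatorname{Cov}(Y_j,Y_l)=EY_j-\operatorname{Var}Y_j=\alpha_jc_j(1-c_j), \tag{11}$$
and $c_j=1$. □

### Priors Without Full Support

We prove Theorem 8. Eqs. 8–11 hold for all columns, since their derivation did not use the independence of $Q_j$ and $Q_l$. By Eq. 8, $m=c_j\alpha_{ij}/A_i$ and $\operatorname{Var}P_{ij}=m(c_j-m)/(A_i+1)$. The ratio in the theorem is therefore
$$\frac{1-m}{c_j-m}\ \ge\ 1 .$$
It remains to show that $c_j<1$ implies $c_j\ge2m$.

If $c_j<1$, then Eq. 11 provides a column $l\ne j$ with $\operatorname{Cov}(Y_j,Y_l)\ne0$. So $J$ never vanishes on the corresponding quadrant. Computing $\partial_j\partial_l\ln|J|$ from Eq. 10 in both orders gives $\alpha_j=\alpha_l$, and then $\alpha_{ij}=\alpha_{il}$.

By Eq. 9, $L^{-1/\alpha_j}$ is affine in each of the two variables on this quadrant, and $\ell_i=(\alpha_{ij}/\alpha_j)\ell$ there. Thus, for some $\kappa\ge0$,
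$$Ee^{-\sigma X_{ij}-\tau X_{il}}=(1+c_j\sigma+c_l\tau+\kappa\sigma\tau)^{-\alpha_{ij}}.$$
If $\kappa=0$, then $X_{ij}/X_{il}$ is constant, which is impossible when $\theta$ has a pdf. So $\kappa>0$.

Since $X_{ij}+X_{il}\le Ga_i$, the left side at $\tau=\sigma$ is at least $(1+\sigma)^{-A_i}$. Letting $\sigma\to\infty$ gives $2\alpha_{ij}\le A_i$, that is, $c_j\ge2m$.

The example uses a Wishart law on a Lorentz cone [CL96]. Its Laplace transform goes back to M. Riesz; see [SS14]. Let
$$\mathcal K=\Big\{x\in\mathbb R^n:\ \sum_jx_j>0,\ \ \sum_jx_j^2<\frac{(\sum_jx_j)^2}{n-1}\Big\}.$$
By the Cauchy–Schwarz inequality, $\mathcal K$ lies in the positive orthant. Write $x_0$ for the component of $x$ along $\mathbf 1/\sqrt n$, and $x'$ for the orthogonal part. Then $\mathcal K=\{\sqrt{n-1}\,\|x'\|<x_0\}$. Rescaling $x'$ and using Lorentz invariance and homogeneity, we get, for positive $y$,
$$\int_{\mathcal K}e^{-y\cdot x}dx\ \propto\ \Big(y_0^2-\frac{\|y'\|^2}{n-1}\Big)^{-n/2}\ \propto\ \Big(\sum_{j<l}y_jy_l\Big)^{-n/2}. \tag{12}$$

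Let the rows $X_1,\dots,X_k$ be independent, each with pdf proportional to $e^{-\mathbf 1\cdot x}$ on $\mathcal K$. Let $Y=\sum_iX_i$, and let $\theta$ be $X$ divided by its total. Then $\theta$ has the stated uniform distribution. Also, $a\sim\mathrm{Dir}(n,\dots,n)$, each $P_i$ is uniform on the inscribed ball, and these blocks are mutually independent.

The polynomial in Eq. 12 is affine in $y_j$. Hence, under every weighting $e^{-(y-\mathbf 1)\cdot Y}$, the variables $X_{1j},\dots,X_{kj}$ are independent gamma variables with shape $n/2$ and a common scale. So the law of $Q_j$ is the same under all these weightings. By uniqueness of Laplace transforms, $Q_j$ is independent of $Y$, and hence of $b$.

Finally, Eq. 12 gives $c_j=2/n$, and symmetry gives $m=1/n$. The ratio is $n-1$. □

### Equivalent Sample Sizes

We prove Theorem 7.

**Part (i).** For distinct cells, consider the ratio $E(\theta_{ij}\theta_{i'j'})/(E\theta_{ij}\,E\theta_{i'j'})$. By 3-wise independence, it equals $E(a_ia_{i'})/(Ea_i\,Ea_{i'})$ if $i\ne i'$. Likewise, it equals $E(b_jb_{j'})/(Eb_j\,Eb_{j'})$ if $j\ne j'$. Cells that differ in both indices link all these values, so the ratio is one constant $\gamma>0$.

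Let $U$ be the sum of $\theta$ over any nonempty proper set of cells. Then $EU(1-U)=\gamma\,EU(1-EU)$, so $\operatorname{Var}U=(1-\gamma)\,EU(1-EU)$. Since $\theta$ is nonconstant, $\gamma<1$. Thus $\mathrm{ess}(U)=N$, where $N=\gamma/(1-\gamma)$. This covers $a_i$ and $b_j$.

For $j\ne j'$, independence of $a$ and $P_i$ gives
$$\frac{E(P_{ij}P_{ij'})}{EP_{ij}\,EP_{ij'}}=\frac{\gamma\,(Ea_i)^2}{Ea_i^2}=\frac{N\,Ea_i}{N\,Ea_i+1}.$$
The same argument now yields $\mathrm{ess}(P_{ij})=N\,Ea_i$. The case of $Q_{ij}$ is symmetric.

**Part (ii).** Draw three imaginary cases, each a cell of the $n\times n$ table. Given these cases, let $\theta$ be Dirichlet with parameters equal to 1 plus the cell counts. We choose the law of the cases to be invariant under permutations of the cases, of the rows, and of the columns, and under transposition. It then suffices to examine $s\to t$.

Say that the rows of the three cases have type 0 if they are distinct, type 1 if exactly two agree, and type 2 if all agree. Define the column type in the same way. Let $w_{xy}=w_{yx}$ be the probability of row type $x$ and column type $y$. Split $w_{11}=w'+w''$, where $w'$ is the part in which the same two cases agree in both row and column. These weights specify the law.

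Put $W_x=\sum_yw_{xy}$ and $p=2/(n+1)$. We first require
$$w'+w_{12}=pW_1,\qquad (w_{20},w_{21},w_{22})=W_2\,\frac{\big((n-1)(n-2),\ 6(n-1),\ 6\big)}{(n+1)(n+2)}. \tag{13}$$
These equations say that, given the rows of the cases, the columns within any one row are distributed as a sample from a uniformly distributed probability vector. Hence, given the rows, $P_i$ is uniform and independent of $a$. The same then holds unconditionally.

Next suppose that two cases share a row and the third lies in another row. Let $N_j$ count the first two cases in column $j$. We require that, given these two cases, the third falls in column $j$ with probability $1/n+\kappa(N_j-2/n)$. By symmetry, this amounts to
$$w_{12}=pW_1\,\frac{1+2\kappa(n-1)}n,\qquad w''=(1-p)W_1\,\frac{2+2\kappa(n-2)}n. \tag{14}$$

We now compute the density of $(P_i,P_{i'})$ relative to the product of two uniform laws, given the rows of the cases.

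- If either row is unoccupied, the density is 1.
- Suppose row $i$ holds two cases and row $i'$ holds one. Given $P_i$, the third case falls in column $j$ with probability $1/n+2\kappa(P_{ij}-1/n)$. Given that column, $P_{i'}$ has density $nP_{i'j}$. So the joint density is $1+2\kappa(nP_i\cdot P_{i'}-1)$.
- Suppose the row type is 0 and both rows are occupied. Two specified cases then share a column with a probability that we write as $1/n+\kappa'(1-1/n)$. The same calculation gives the density $1+\kappa'(nP_i\cdot P_{i'}-1)$.

Type 1 occupies one pair of rows, and type 0 occupies three pairs. Averaging shows that $P_i$ and $P_{i'}$ are independent if
$$2\kappa W_1+3\kappa'W_0=0. \tag{15}$$

Let $H=W_1+3W_2$ be the expected number of pairs of cases that share a row. By transposition symmetry, $H$ is also the expected number that share a column. Counting the latter by row type gives
$$H=pH+\frac{3-H}n+3\kappa'W_0\Big(1-\frac1n\Big)+\kappa W_1\Big(2+2p-\frac4n\Big).$$
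With $\eta=2\kappa(n-1)W_1$, this becomes
$$(n^2+1)H=3(n+1)+\eta+(n^2-1)(2\kappa W_1+3\kappa'W_0).$$
Consequently, Eq. 15 and the requirement $w_{12}=w_{21}$ reduce to
$$(n^2+1)(W_1+3W_2)=3(n+1)+\eta,\qquad W_1+\eta=\frac{3n(n-1)}{n+2}\,W_2. \tag{16}$$

For each $\eta$, Eq. 16 has a unique solution $(W_1,W_2)$. Eqs. 13 and 14 then determine $w_{20},w_{21},w_{22},w_{12},w'$ and $w''$. We set $w_{10}=(1-p)W_1-w''$, obtain $w_{01}$ and $w_{02}$ by symmetry, and choose $w_{00}$ to make the total 1. All the weights are affine in $\eta$.

The predictive law of three cases under the flat prior satisfies all the requirements with $\kappa=\kappa'=0$. It is therefore the solution for $\eta=0$. Its weights are strictly positive because $n\ge3$. So every sufficiently small $\eta$ gives a probability law, under which the blocks are pairwise independent and the conditional blocks are uniform.

For this prior, $Ea_i=1/n$ and $\mathrm{ess}(P_{ij})=n$. A single equivalent sample size would thus require $\mathrm{ess}(a_i)=n^2$, which is the value at $\eta=0$. However, given the row counts $r_i$ of the three cases, $a\sim\mathrm{Dir}(n+r_1,\dots,n+r_n)$, and $E\sum_ir_i^2=3+2H$. Hence
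$$n\,Ea_i^2=\frac{n^3+n^2+6n+6+2H}{(n^2+3)(n^2+4)}.$$
By Eq. 16, this is strictly increasing in $\eta$. Every sufficiently small nonzero $\eta$ therefore gives the required example. □
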